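# One Hidden Unit Can Make Loading with Integer Weights Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiklicky showed that loading higher order networks with integer weights is undecidable, using one product unit for each monomial of a diophantine equation. We show that two nodes, the least possible number, are enough. Our network has one hidden node with activation function $\sigma$ and a linear output node which also sees the inputs. All weights are trainable, unbounded integers, and an exact fit is required.

For piecewise polynomial $\sigma$ with rational coefficients and breakpoints we obtain a complete classification. If $\sigma$ is affine near $+\infty$ and near $-\infty$, loading is in NP. Otherwise it is undecidable, even for a fixed list of input patterns. With dyadic weights, any nonlinear piece of positive length gives undecidability. For integer weights we also prove undecidability for the softsign function, for the square function on Boolean tasks with arbitrarily many inputs, and for the layered 3-node network with two squaring hidden nodes.

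## 1 Introduction

The loading problem asks whether a given network can reproduce a given list of examples. Judd [9] proved it NP-complete with architectures which grow with the instance. This growth is unnecessary: for threshold units, the problem is NP-complete for the layered 3-node network of Blum and Rivest [4], and for the 2-node "cascade" of Lin and Vitter [10].

Wiklicky [18] proved that loading is *undecidable* for higher order networks with integer weights. His network spells out a diophantine equation, monomial by monomial. A universal equation yields a fixed network, but that network still contains the whole equation. The undecidability theorem of Hankala, Hannula, Kontinen and Virtema [8], for sinusoidal units and real weights, also builds the instance into the architecture. Likewise, the completeness results for the existential theory of the reals, $\exists\mathbb R$, in [2, 3] use growing networks. A fixed ReLU network with one output and real weights can be trained in polynomial time [12].

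We show here that both of the small architectures above are already undecidable, if the weights are integers, the output node is linear and the hidden nodes compute squares. For the 2-node cascade we determine exactly which piecewise polynomial activation functions have this effect (Theorems 1 and 2). A single node is decidable, so the number of nodes cannot be reduced further. The equation is stored in the linear dependencies among the training patterns, and one hidden node performs all of its multiplications.

Two earlier ideas enter the main proof. Büchi proposed to recognize consecutive squares by their second differences, and so to define multiplication; see [11], and [14] for higher powers. His approach needs a difficult arithmetic rigidity statement. We avoid this because a network imposes each linear relation on the arguments of $\sigma$ as well as on its values. The extraction of products from polynomial activations has also been used in large networks, by Wurm [19] for verification and by Doron-Arad and Mossel [7] for training.

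## 2 The Loading Problem

The weights will come from a ring $R$, which is either $\mathbb R$ or a subring of $\mathbb Q$ containing $1$. The main examples are $\mathbb Z$ and $\mathbb Z[1/2]$, the binary fractions of arbitrary length.

**Definition 1** *The* 2-cascade *with $d$ inputs and activation function $\sigma$ computes*
$$f(x)=a\,\sigma(w\cdot x+\theta)+v\cdot x+c .$$
*A* configuration *is any choice of $w,v\in R^d$ and $a,\theta,c\in R$. A* learning task *is a finite family of examples $x_j\mapsto y_j$, $j\in J$, with $x_j\in\mathbb Z^d$ and $y_j\in\mathbb Z$.*

For fixed $\sigma$ and $R$ we consider the following problem.

**Decision Problem 1** ***Loading Problem***
*INSTANCE: A learning task.*
*QUESTION: Is there a configuration with $f(x_j)=y_j$ for all $j$?*

**Definition 2** *A function $\sigma$ is* piecewise polynomial *if $\mathbb R$ is partitioned into finitely many intervals, the* pieces, *on each of which $\sigma$ is a polynomial with rational coefficients. Endpoints are rational or infinite, and a piece may be a single point. A piece is* essential *if it contains infinitely many elements of $R$. We call $\sigma$* curved over $R$ *if some essential piece has degree at least two.*

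For $R=\mathbb Z$ the essential pieces are the unbounded ones. Every other $R$ contains $1/n$ for some $n\ge2$, so its essential pieces are those of positive length. Thus $u^2$ and $\max(0,u)^2$ are always curved, and ReLU never is. The hard-swish function $u\min(\max(u+3,0),6)/6$ is curved over every $R$ except $\mathbb Z$.

**Lemma 1** *Given finitely many integer linear forms on $\mathbb Z^J$, one can compute in polynomial time vectors $x_j\in\mathbb Z^d$, with $d\le|J|$, such that the vectors $(w\cdot x_j)_{j\in J}$, $w\in R^d$, are exactly the common zeros of the forms in $R^J$.*

*Proof.* Let $C$ be the matrix of the forms. The Hermite normal form algorithm [17] gives a unimodular $U$ with $CU=(C'\mid0)$, where $C'$ has independent columns. The columns of $U$ belonging to the zero block are a basis of the kernel over $R$. Let $x_j$ be the $j$-th row of these columns. ∎

If the forms vanish on constant vectors, adding a bias does not enlarge this set of vectors. In that case the task $x_j\mapsto y_j$ can be loaded if and only if there are $a\in R$ and $u,z\in R^J$ with
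$$z_j=a\,\sigma(u_j),\qquad \Lambda(u)=0,\qquad \Lambda(z)=\Lambda(y)\tag{1}$$
for all $j$ and all the given forms $\Lambda$. Indeed, these conditions say that $u$ and $y-z$ are both affine functions of the patterns, with coefficients in $R$.

## 3 Hilbert's Tenth Problem

**Decision Problem 2** ***Hilbert's Tenth Problem over $R$***
*INSTANCE: A polynomial $F(X_0,\vec X)$ with integer coefficients and an integer $e$.*
*QUESTION: Does $F(e,\vec X)$ have a zero over $R$?*

By the theorem of Davis, Putnam, Robinson and Matiyasevich [5], there is a fixed $F$ for which this question, with only $e$ as input, is undecidable over $\mathbb Z$.

The same holds over $\mathbb Z[1/2]$, by a device of J. Robinson [15]: an element $X$ of this ring is an integer if and only if $7X^2+2$ is a sum of three squares in the ring. For integers, $7X^2+2$ is $1$, $2$ or $6$ modulo $8$. Otherwise it is a number congruent to $7$ modulo $8$ divided by a power of $4$. The three squares theorem settles both cases. The added equations are merged with $F$ by summing squares.

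A *simple system* consists of linear equations $\sum c_it_i=c_0$ with integer coefficients and of square equations $t_l=t_i^2$.

**Lemma 2** *Given $F$, $e$ and an integer $D\ge1$, one can compute a simple system, together with an integer solution $t^*$ of its linear equations alone, such that:*

1. *If $F(e,\vec X)$ has a zero over $R$, the system has a solution in $R$.*
2. *If the system has a solution in $D^{-1}R$, then $F(e,\vec X)$ has a zero over $R$.*

*The number $e$ occurs in the system only as a constant term. For $F$ of bounded degree the construction takes polynomial time.*

*Proof.* Begin with $X_0=e$ and $X_i=DX_i'$ for $i\ge1$, where the $X_i'$ are new variables. Using $2XY=(X+Y)^2-X^2-Y^2$, compute $2^{\deg F}F$ in steps. Each step defines a new variable as a square or as an integer affine combination of earlier variables. If $Y$ is the result, add a variable $Y'$ and the equations $Y'=0$ and $Y'=Y^2$. Both implications follow.

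Each linear equation defines a new variable from earlier ones. We obtain $t^*$ by setting all other variables to zero. ∎

## 4 Networks With One Hidden Unit

Let $\sigma$ be curved over $R$. We fix some constants.

- $P$ is the number of pieces and $K$ is their largest degree.
- $n_0$ is the number of elements of $R$ in inessential pieces.
- $k$ is the *smallest* degree $\ge2$ of an essential piece. We fix such a piece $I$, with polynomial $p$.
- $h$ is a positive integer with $hp\in\mathbb Z[u]$. The leading coefficient of $hp$ is $g$, and $G=k!\,g$.
- $M=kn_0+PkK$.

For a sequence $\xi$ we write $\Delta\xi(j)=\xi(j+1)-\xi(j)$.

We start with a calculation. The polynomial of any piece of degree $k$ can be written as
$$\tilde p(u)=\lambda\big[(u+\beta)^k+\gamma(u+\beta)^{k-2}+\cdots\big]$$
with rational $\lambda,\beta,\gamma$. Suppose that $z(j)=a\tilde p(u_0+sj)$ and $a\lambda s^k=g$. From the identity $\Delta^{k-2}x^k=\frac{k!}{2}\big[(x+\frac{k-2}2)^2+\frac{k-2}{12}\big]$ we get
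$$\Delta^{k-2}z(0)=\tfrac G2(\tau^2+\kappa),\qquad \Delta^{k-1}z(0)=G\big(\tau+\tfrac12\big),\tag{2}$$
where
$$\tau=\frac{u_0+\beta}{s}+\frac{k-2}{2},\qquad \kappa=\frac{k-2}{12}+\frac{2\gamma}{k(k-1)s^2}.\tag{3}$$

An arithmetic progression thus gives linear access to a number $\tau$ and, up to an offset, to its square. For $k>2$ we cannot just demand $\Delta^2u=0$, since (1) would then prescribe $\Delta^2z$ as well. The next lemma shows that $k$-th differences are sufficient.

**Lemma 3** *There are an integer $D\ge1$ and, for each $a\in R$, a set $E_a$ of at most $P$ real numbers with the following property. Let $u(0),\dots,u(M)\in R$ and $z(j)=a\sigma(u(j))$. If $\Delta^ku(j)=0$ and $\Delta^kz(j)=G$ for $0\le j\le M-k$, then (2) holds for some $\tau\in D^{-1}R$ and $\kappa\in E_a$.*

*Proof.* The sequence $u$ is given by a polynomial $\varphi$ of degree less than $k$, and $z$ by a polynomial $Z$ of degree $k$ with leading coefficient $g$. Hence $a\neq0$ and $\varphi$ is not constant.

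At most $kn_0$ indices $j$ have $u(j)$ in an inessential piece. So some essential piece, with polynomial $\tilde p$, contains $u(j)$ for more than $kK$ indices. Since $a\tilde p\circ\varphi-Z$ has degree at most $kK$, it vanishes identically. Therefore
$$\deg\tilde p\cdot\deg\varphi=k .$$
As $\deg\varphi<k$, we have $\deg\tilde p\ge2$. The minimality of $k$ now gives $\deg\tilde p=k$ and $\varphi(j)=u_0+sj$, with $u_0,s\in R$. Comparing leading coefficients gives $a\lambda s^k=g$, so (2) and (3) apply.

The number $s^2$ is determined by $a$ and the piece. For given $a$ there are thus at most $P$ possible values of $\kappa$. Finally,
$$1/s=(\lambda/g)\,as^{k-1}\in(\lambda/g)R .$$
We may take for $D$ a common denominator of $1/2$ and of the numbers $\lambda/g$ and $\beta\lambda/g$ for all pieces of degree $k$. ∎

We now construct the learning task. Take the system of Lemma 2 for this $D$. For each square equation $t_l=t_i^2$ and each $m=\pm1,\dots,\pm(P^2+1)$, add a new variable $t_{i(m)}$, private to that equation, and the linear equation $t_{i(m)}=mt_i$. Extend $t^*$ accordingly. Let the variables now be $t_1,\dots,t_n$.

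Put $J=\{0,\dots,n\}\times\{0,\dots,M\}$. An array $\xi\in\mathbb R^J$ has a row $\xi_i$ for each variable and a reference row $\xi_0$. Define
$$L_i(\xi)=\Delta^{k-1}\xi_i(0)-\Delta^{k-1}\xi_0(0),\qquad Q_i(\xi)=\Delta^{k-2}\xi_i(0)-\Delta^{k-2}\xi_0(0).$$
We use the following forms, all of which vanish on constant arrays.

| | For each | Form | Prescribed value |
|---|---|---|---|
| (a) | row $i$ and $0\le j\le M-k$ | $\Delta^k\xi_i(j)$ | $G$ |
| (b) | equation $\sum c_it_i=c_0$ | $\sum c_iL_i$ | $c_0G$ |
| (c) | equation $t_l=t_i^2$ and $1\le m\le P^2+1$ | $Q_{i(m)}+Q_{i(-m)}-m^2L_l$ | $0$ |

The input patterns are those which Lemma 1 gives for these forms. The desired outputs are
$$y_i(j)=G\left[\binom jk+t_i^*\binom j{k-1}+q_i^*\binom j{k-2}\right].$$
Here $t_0^*=0$, and $q^*_{i(m)}=m^2t_l^*$ for each form (c), so only for positive $m$. All other $q_i^*$ are zero. Then $L_i(y)=Gt_i^*$ and $Q_i(y)=Gq_i^*$, so every form takes its prescribed value on $y$.

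**Theorem 1** *Let $\sigma$ be piecewise polynomial and curved over $R$. Then Hilbert's Tenth Problem over $R$ many-one reduces to the loading problem for the 2-cascade with weights in $R$. For $R=\mathbb Z$ and $R=\mathbb Z[1/2]$, the loading problem is undecidable even for a fixed number of inputs and a fixed list of input patterns.*

*Proof.* Suppose first that the task can be loaded, and take $a,u,z$ as in (1). By the forms (a), Lemma 3 applies to every row. It gives numbers $\tau_i\in D^{-1}R$ and $\kappa_i\in E_a$. Put $t_i=\tau_i-\tau_0$.

By (2) we have $L_i(z)=Gt_i$, so the forms (b) show that $t$ satisfies the linear equations. In particular $\tau_{i(\pm m)}=\tau_0\pm mt_i$. The forms (c) then give
$$2m^2\,(t_l-t_i^2)=\kappa_{i(m)}+\kappa_{i(-m)}-2\kappa_0\qquad(1\le m\le P^2+1).$$
The right side takes at most $P^2$ values, so it is the same for two different $m$. This forces $t_l=t_i^2$. The system is solved in $D^{-1}R$, and $F(e,\vec X)$ has a zero over $R$.

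Conversely, suppose that such a zero exists. Let $t$ solve the system in $R$, and put $t_0=0$. Choose $o\in R$ and a unit $s$ of $R$ such that all the numbers
$$u_i(j)=o+s(t_i+j)$$
lie in $I$. For $R=\mathbb Z$, take $s=1$ and $o$ far inside the unbounded interval $I$. For the other rings, take $o$ in the interior of $I$ and $s$ a sufficiently small unit.

Put $a=hs^{-k}$. Then $z_i(j)=s^{-k}(hp)(u_i(j))$ lies in $R$. The forms (a) and all $L_i$ vanish on $u$. Moreover, $Q_i(u)$ is $st_i$ if $k=2$ and $0$ otherwise, so the forms (c) vanish on $u$ too.

On $z$ the forms (a) have value $G$. By (3), all rows have the same $\kappa$, and $\tau_i-\tau_0=t_i$. Hence (b) and (c) also take their prescribed values, and (1) holds.

Finally, the forms do not depend on $e$, and so neither do the patterns. The last assertion follows by using the fixed polynomials of Section 3. ∎

For $R=\mathbb Q$, a negative solution of Hilbert's Tenth Problem is given in the recent preprint [13]. Granting that result, loading with rational weights is undecidable for every $\sigma$ curved over $\mathbb Q$, with $d$ part of the input. Nothing else here depends on [13].

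For $R=\mathbb R$, the existence of a zero of a quartic polynomial is $\exists\mathbb R$-complete [16], and on quartics our reduction takes polynomial time. Loading the 2-cascade with curved $\sigma$ and variable $d$ is therefore $\exists\mathbb R$-complete, membership being immediate.

## 5 The Solvable Cases

We show next that neither the curvature nor the second node can be dispensed with. We use the fact that feasibility of linear equations and inequalities, over the integers or the rationals, is in NP [17].

**Theorem 2** *Let $R$ be $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, and let $\sigma$ be piecewise polynomial and not curved over $R$. Then the loading problem for the 2-cascade is in NP, even with $d$ part of the input.*

*Proof.* For each example, guess the piece containing $u_j=w\cdot x_j+\theta$. If the piece is inessential, guess $u_j$ itself. Subject to these linear conditions, $\sigma(u_j)$ is an affine function of $(w,\theta)$. Only the factor $a$ remains to be dealt with.

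Over $\mathbb Q$ or $\mathbb R$, guess the sign of $a$. If $a=0$ the system is linear. Otherwise, division by $a$ makes it linear in $w$, $\theta$, $v/a$, $c/a$ and $1/a$.

Over $\mathbb Z$ it suffices to show that $a$ can be chosen of polynomial bit length, since it can then be guessed. Fix a positive integer $H$ with $H\sigma(\mathbb Z)\subseteq\mathbb Z$. Let $\Gamma$ be the lattice of all vectors $(v\cdot x_j+c)_j$, and let $V$ be its rational span. The loading condition is $y-a\sigma(u)\in\Gamma$.

If $y\notin V$, there is an integer form $\Lambda$ of polynomial bit length which vanishes on $V$ but not on $y$. Then $a\Lambda(\sigma(u))=\Lambda(y)$ gives $|a|\le H|\Lambda(y)|$.

If $y\in V$ and $a\ne0$, then $H\sigma(u)\in V\cap\mathbb Z^J$. The index $N$ of $\Gamma$ in $V\cap\mathbb Z^J$ divides a nonzero minor of the matrix with rows $(x_j,1)$, so it has polynomial bit length. Since $NH\sigma(u)\in\Gamma$, we may reduce $a$ modulo $NH$. ∎

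For example, loading one hidden hard-swish node is in NP with integer weights and undecidable with dyadic weights.

**Proposition 1** *With integer weights, loading is decidable for a single node $\sigma(w\cdot x+\theta)$ with piecewise polynomial $\sigma$. It is also decidable for the layered network $a(w\cdot x+\theta)^2+c$.*

*Proof.* Each set $\{u\in\mathbb Z:\sigma(u)=y_j\}$ is a computable finite union of integer intervals. The first problem thus reduces to finitely many integer linear programs.

In the second problem, take $a=0$ if all outputs agree. Otherwise every $j$ has a partner $j'$ with
$$a(u_j-u_{j'})(u_j+u_{j'})=y_j-y_{j'}\ne0 .$$
This bounds $a$ and all $u_j$, and leaves finitely many linear diophantine systems. ∎

## 6 Boolean Learning Tasks

It might be objected that we have traded a large network for large numbers in the task, whereas the tasks in [4, 9] are Boolean. For the square function these numbers can be removed.

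Let $\sigma(u)=u^2$ and $R=\mathbb Z$. Identify a pattern in $\{0,1\}^d$ with a set $S$ of inputs, and require the output $-1$ on the empty set and on all singletons. For any $a,w,\theta$, exactly one choice of integers $v,c$ achieves this, and then
$$f(S)=-1+2a\,e_2(S),\qquad e_2(S)=\sum_{i<j,\ i,j\in S}w_iw_j .$$
Further examples with outputs $-1$ and $+1$ therefore impose equations $a\,e_2(S)=0$ and $a\,e_2(S)=1$.

**Theorem 3** *The loading problem for the 2-cascade with $\sigma(u)=u^2$ and integer weights is undecidable for tasks with patterns in $\{0,1\}^d$ and outputs in $\{-1,1\}$, where $d$ is part of the input.*

*Proof.* Impose $aw_1w_2=aw_1w_3=aw_2w_3=1$. This means that $a=1$ and $w_1=w_2=w_3=\pm1$. Negating $w$ and $\theta$ if necessary, we may assume that the sign is positive. The equation $e_2(\{1,2,3,4\})=0$ then means that $w_4=-1$.

Next we show how to impose, for any two sets $A,B$ of inputs, the condition
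$$\sum_A w_i=\sum_B w_i\quad\text{and}\quad\sum_A w_i^2=\sum_B w_i^2.\tag{4}$$
Take new inputs $\mu,\eta,\eta'$. For both $S=A\cup\{\mu\}$ and $S=B\cup\{\mu\}$, require $e_2(S\cup\{\eta\})=0$ and $e_2(S\cup\{\eta'\})=1$. These equations read
$$e_2(S)+w_\eta\sum_Sw_i=0,\qquad e_2(S)+w_{\eta'}\sum_Sw_i=1 .$$
Subtracting them shows that the two sets $S$ have the same sum. They then have the same $e_2$, and (4) follows. Conversely, if (4) holds, the equations are solved by $w_\mu=1-\sum_Aw_i$, $w_\eta=-e_2(A\cup\{\mu\})$ and $w_{\eta'}=w_\eta+1$.

For singletons, (4) makes copies of a weight. Using copies, including equally many copies of $1$ and $-1$, we can impose any pair of equations
$$\sum c_iw_i=0,\qquad\sum c_iw_i^2=2c_0$$
with integer coefficients.

Now apply Section 4 to $\sigma(u)=u^2$ with $h=1$. All prescribed values are even, so for $a=1$ the conditions (1) consist of such pairs. The proof of Theorem 1 produces a solution with $a=1$ whenever $F(e,\vec X)$ has an integer zero, and it obtains a zero from any solution. ∎

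## 7 Sigmoidal Units and Layered Networks

Two further objections remain. The functions curved over $\mathbb Z$ are unbounded, and the cascade has direct links from the inputs to the output. We answer them in turn, in both cases by using a hyperbola in place of a parabola. Squaring is then expressed through reciprocals, a classical trick which is also used in [1].

Take the system of Lemma 2 for $R=\mathbb Z$, $D=2$ and the fixed $F$ of Section 3. Add a variable $T$, and rewrite each equation $t_l=t_i^2$ as
$$2t_l=(T+t_i)^2+(T-t_i)^2-2T^2,$$
with new variables for $T\pm t_i$ and for the three squares. By choosing $T$ large, we can extend any integer solution to one in which all squared variables are positive.

Call the variables of this system *left variables*. Replace each of its square equations $t_l=t_i^2$ by
$$\ell=4t_i-1,\qquad \ell'=4t_i+1,\qquad \ell''=16t_l-1,\qquad r-r'=2r'',$$
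with new left variables $\ell,\ell',\ell''$ and new *right variables* $r,r',r''$. We call $(\ell,r)$, $(\ell',r')$ and $(\ell'',r'')$ *pairs*. All equations are now linear, and none contains both left and right variables.

**Lemma 4**

1. *In any solution in $\frac12\mathbb Z$, the left member of every pair is nonzero. If all pairs have the same nonzero product, then $F(e,\vec X)$ has an integer zero.*
2. *If $F(e,\vec X)$ has an integer zero, there is an odd $N>0$ such that, for every positive multiple $b$ of $N$, there is an integer solution in which each pair consists of positive numbers with product $b$.*

*Proof.* The left members are odd integers. If all products equal $b\ne0$, the equation $r-r'=2r''$ is equivalent to
$$\frac1{4t_i-1}-\frac1{4t_i+1}=\frac2{16t_l-1},$$
that is, to $t_l=t_i^2$. Part 1 now follows from Lemma 2. For part 2, start from a solution with positive squared variables, and let $N$ be the product of all left members. ∎

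The number of variables does not depend on $e$. In both constructions below we may therefore pad the patterns with zeros to a fixed length.

**Theorem 4** *For some fixed number of inputs, the loading problem is undecidable for the 2-cascade with integer weights and the softsign function $\sigma(u)=u/(1+|u|)$.*

*Proof.* Compute an integer solution $(X^*)$ of the equations in the left variables. If there is none, $F(e,\vec X)$ has no zero, and we output a contradictory task.

Otherwise, apply Lemma 1 to all equations with their constant terms deleted. This gives a vector $x_X$ for each variable $X$. For each pair $(\ell,r)$ and each $\alpha\in\{1,2,4,\dots,256\}$, put $\beta=256/\alpha$ and take the example
$$\alpha x_r+\beta x_\ell\ \mapsto\ \beta\ell^* .$$

Suppose that we have a solution as in Lemma 4(2). Choose $w$ with $w\cdot x_X=X$ for right variables and $w\cdot x_X=0$ for left ones. Choose $v$ with $v\cdot x_X=X^*-X$ for left variables and $v\cdot x_X=0$ for right ones. Put $\theta=-1$ and $c=-a=256b$. The hidden node receives $u=\alpha r-1\ge0$. Hence $a\sigma(u)=a+\beta\ell$, and the output is $\beta\ell^*$.

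Conversely, suppose that the task is loaded. Give each left variable $X$ the value $X^*-v\cdot x_X$, and each right variable the value $w\cdot x_X$. These integers satisfy the linear equations. On the nine examples of a pair, the argument $u$ and the value $z=a\sigma(u)$ are
$$u=\theta+\alpha r+\beta\,(w\cdot x_\ell),\qquad z=-c+\beta\ell-\alpha\,(v\cdot x_r).$$
Regard both as Laurent polynomials in $\alpha$. Since $\ell\ne0$, the second has at most two nonzero roots, so $a\ne0$.

Each of the nine points satisfies
$$(u+\varepsilon)(z-\varepsilon a)=-a$$
for $\varepsilon=1$ or $\varepsilon=-1$. One sign occurs at least five times. After multiplication by $\alpha^2$ the equation has degree at most four, so for this sign it is an identity.

Laurent polynomials whose product is a nonzero constant are monomials. Thus $z-\varepsilon a=\beta\ell$ and $u+\varepsilon=\alpha r$. Every pair has product $-a/256\ne0$, and Lemma 4(1) applies. ∎

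We turn to the architecture of Blum and Rivest, with squaring hidden nodes and a linear output:
$$f(x)=a_1(w_1\cdot x+\theta_1)^2+a_2(w_2\cdot x+\theta_2)^2+c.\tag{5}$$
By Proposition 1, the next theorem fails if one hidden node is removed.

**Theorem 5** *For some fixed number of inputs, the loading problem is undecidable for the layered 3-node network (5) with integer weights.*

*Proof.* Add a left variable $t'$, a right variable $t''$, and a pair $(\ell_1,r_1)$ with the equations
$$\ell_1=1+6t',\qquad r_1=1+10t''.$$
This is a standard way to express non-vanishing (cf. [6]). In any solution in $\frac12\mathbb Z$, both members are nonzero. On the other hand, their product can be made a positive multiple of any odd $N>0$. To do so, let $r_1$ absorb the power of $3$ in $N$, and let $\ell_1$ absorb the rest.

Make the equations homogeneous by replacing the constant $1$ with a left variable $1_L$ or a right variable $1_R$, according to the side. Add a last pair $(1_L,r_0)$, where $r_0$ is a new right variable. Lemma 1 gives a vector $x_X$ for each variable $X$. For $\alpha\in\{\pm1,\pm2,\pm4\}$ and $\beta=4/\alpha$, take the examples
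$$\alpha x_\ell+\beta x_r\mapsto0\quad\text{for every pair }(\ell,r),\qquad \alpha x_{1_L}+\beta x_{r_0}\pm x_{1_R}\mapsto\pm4\alpha .$$
For a configuration we write $[X]=(w_1\cdot x_X,\,w_2\cdot x_X)$.

Suppose that $F(e,\vec X)$ has an integer zero. By Lemma 4(2), there is an integer solution with $1_L=1_R=1$ in which all pairs have the same product $b$. Choose $w_1,w_2$ so that $[X]=(X,X)$ for left variables and $[X]=(X,-X)$ for right variables. Put $a_1=1$, $a_2=-1$, $\theta_1=\theta_2=0$ and $c=-16b$. The outputs are $4\alpha\beta\ell r-16b=0$ and $4\alpha(\beta b\pm1)-16b=\pm4\alpha$, as required.

Conversely, suppose that the task is loaded. Put $\theta=(\theta_1,\theta_2)$ and $\langle p,q\rangle=a_1p_1q_1+a_2p_2q_2$. For each pair, $\alpha^2f(\alpha x_\ell+\beta x_r)$ is a polynomial in $\alpha$ of degree at most four with six roots, so it vanishes. Its coefficients of $\alpha^4$ and $\alpha^2$ give
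$$\langle[\ell],[\ell]\rangle=0,\qquad 8\langle[\ell],[r]\rangle=-c-\langle\theta,\theta\rangle.\tag{6}$$

Let $U=[1_L]$ and $V=[1_R]$. Then $\langle U,U\rangle=0$ by (6). Adding and subtracting the equations for the examples with outputs $\pm4\alpha$ gives
$$\langle V,V\rangle=0,\qquad\langle\theta+\alpha U+\beta[r_0],V\rangle=2\alpha .$$
The last equation holds for six values of $\alpha$, so $\langle U,V\rangle=2$. Thus $U,V$ form a basis of $\mathbb Q^2$, and
$$\langle\xi U+\eta V,\ \xi U+\eta V\rangle=4\xi\eta .$$

Give each left variable $X$ the value $\frac12\langle[X],V\rangle$, which is the $U$-coordinate of $[X]$. Give each right variable the value $\frac12\langle[X],U\rangle$. These values lie in $\frac12\mathbb Z$ and satisfy the linear equations, with $1_L=1_R=1$.

Every left member $\ell$ is therefore nonzero, and the first equation of (6) forces $[\ell]=\ell U$. Hence $\langle[\ell],[r]\rangle=2\ell r$, and by the second equation all pairs have the same product. This product is $\ell_1r_1\ne0$, so Lemma 4(1) applies. ∎

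## 8 Conclusions

Among feed forward networks with integer weights whose nodes apply a piecewise polynomial function to a weighted sum, undecidability begins at exactly two nodes. For the 2-cascade it occurs precisely when the activation function has a nonlinear unbounded piece, and in all other cases loading is in NP. In the terminology of [18], a single product unit with two incoming links is enough, and no weight has to be set in advance.

These results concern exact loading with weights of unbounded length. They do not apply to a fixed finite set of weights, where exhaustive search is possible. They do show that, in the undecidable cases, no computable function of the task bounds the number of bits needed to load it, since such a bound would make exhaustive search a decision procedure.

We have not tried to minimize the fixed number of inputs, which is inherited from a universal diophantine equation. Its least possible value remains open.
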